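# Cover's count is asymptotically exact for polynomial neurons on the Boolean cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neuron of degree $d$ with $n$ Boolean inputs has $m=\sum_{i\le d}\binom ni$ weights. We prove that it computes $(2+o(1))\binom{2^n-1}{m-1}$ distinct functions, uniformly for $1\le d\le(\frac12-\varepsilon)n$. This is the number that Cover's formula gives for inputs in general position, and it determines the capacity of the neuron to within $o(1)$ bits. In this range the result was known only for $d=1$. The main step shows that the polynomial vanishing at $m-1$ random points of the cube has boundedly many other zeros, in probability. We prove this by combining incidence geometry over the reals with new estimates for polynomials over $\mathbb F_2$. We also obtain the storage probabilities of complex and real-constrained polynomial neurons.

**AMS MSC Classifications (2020):** 68T07, 60B20, 52C35, 82C32, 94B05

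## 1 Introduction

Capacity theory asks how many input–output rules a given architecture can hold. Gracyk (2026) studies this question for complex weights, comparing by a replica calculation the version spaces with and without a real pre-activation constraint. At zero margin both spaces are cones cut out by hyperplanes. For patterns in general position, such problems are answered exactly by the counting formula of Cover (1965).

Boolean inputs are far from general position, and so are their polynomial features. Let $T(n,d)$ be the number of functions $\operatorname{sgn}f$ on $\{0,1\}^n$, where $f$ is a real polynomial of degree at most $d$ with no zero on the cube. Cover's formula gives the upper bound
$$T(n,d)\le 2\sum_{i<m}\binom{2^n-1}{i},\qquad m=\sum_{i\le d}\binom ni. \tag{1.1}$$
The conjecture that (1.1) is asymptotically an equality goes back to Anthony (1995) and is restated by Baldi and Vershynin (2019).

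**Our contributions.** We prove the conjecture for all $d\le(\frac12-\varepsilon)n$, and in particular for every fixed degree. The proof has five ingredients:

i. an exchange argument that converts an unexpected zero into collinear triples;

ii. a nonsingularity theorem for random real vectors with arbitrarily dependent coordinates;

iii. a weighted Szemerédi–Trotter bound;

iv. a count of short linear dependencies through matroid cuts;

v. a sharp-threshold argument that excludes biased vanishing polynomials.

The first three give a criterion for Cover's formula that applies to arbitrary pattern sets. The last two verify it on the cube.

**Additional discussion.** The count requires that a hyperplane spanned by random patterns contain very few of the other $2^n$ patterns. A direct approach would need singularity estimates at the scale $m2^{-n}$. We avoid these by bounding collinear triples in terms of pairs, so that estimates of size $o(1)$ suffice for all long dependencies.

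**Related work.** For $d=1$, Zuev (1989) found the leading term of $\log T$ using a theorem of Odlyzko (1988). Kahn, Komlós and Szemerédi (1995) reduced the error to $O(n)$. The link between region counts and spans of random points comes from these works. The asymptotic equality for $d=1$ was announced by Irmatov (2020) and is proved by Xie (2026).

For higher degrees, Baldi and Vershynin (2019) found the leading term of $\log T$ when $d\le n^{0.9}$. Anthony (2026b) extended this to all degrees, with an additive error $O(n^2)$ in a small linear range. That estimate leaves a factor $2^{O(n^2)}$ in $T$, which we replace by $1+o(1)$. Anthony (2026a) proved that almost all Boolean functions have central threshold degree, which gives the conjecture for $d\ge n/2$.

Independence of $(1-o(1))m$ random feature vectors is due to Abbe, Shpilka and Wigderson (2015) for low degrees, and to Bhandari et al. (2022) in a small linear range. Luh (2026) reached the exact dimension for fixed degree. Our proof gives the exact dimension throughout $d\le(\frac12-\varepsilon)n$ as an intermediate step.

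## 2 Notations and conventions

Write $N=2^n$, $m(n,d)=\sum_{i\le d}\binom ni$ and $m=m(n,d)$. Let $\phi(x)\in\{0,1\}^m$ list the multilinear monomials of degree at most $d$ at $x$. "Whp" means with probability $1-o(1)$, and $C$ denotes absolute constants.

For a set $X$ of $N$ vectors in $\mathbb R^m$, let $\mathcal C(X)$ be the number of sign patterns $(\operatorname{sgn}\langle\Theta,v\rangle)_{v\in X}$ with no zero entry. Let $\mu$ be the uniform measure on $X$, and let $x_1,\dots,x_N$ be a uniformly random ordering of $X$. Put
$$F_t=\operatorname{span}(x_1,\dots,x_t),\qquad Z_t=|X\cap F_t|-t .$$
On the cube we identify $x$ with $\phi(x)$, so that $\mathcal C(X)=T(n,d)$. We also write $F_t$ for the span of i.i.d. samples.

A finitely supported probability measure $\nu$ on a real vector space is *spread* if $\nu(V)\le(2/3)^{\operatorname{codim}V}$ for every subspace $V$. Its image in any quotient is then spread. Write $\nu_x$ and $\nu_{xy}$ for the masses of $\mathbb Rx\setminus\{0\}$ and $\operatorname{span}(x,y)\setminus\{0\}$. Set
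$$\tau(x,y)=(\nu_{xy}-\nu_x-\nu_y)/\nu_{xy}$$
if $x,y$ are linearly independent, and $\tau=0$ otherwise.

Let $\mathcal P_{n,d}$ be the space of multilinear polynomials of degree at most $d$ over $\mathbb F_2$. The *weight* of $f$ is $\mu\{f=1\}$, and its *bias* is $b(f)=\mathbb E_\mu(-1)^f$. Let $a_w$ be the probability that $w$ i.i.d. points of the cube are distinct and have feature vectors summing to zero mod 2.

## 3 Background

We use the following known results.

**(K1)** $\mathcal C(X)\le2\sum_{i<m}\binom{N-1}i$ (Cover, 1965).

**(K2)** Suppose a finitely supported law on $\mathbb R^j\setminus\{0\}$ gives every proper nonzero subspace $V$ mass less than $\dim V/j$. Then for some invertible $A$, the unit vectors $u_x=Ax/|Ax|$ satisfy $\mathbb E\,u_xu_x^T=I/j$ (Barthe, 1998; Forster, 2002).

**(K3)** For a finitely supported planar measure of mass at most 1 and any $D\ge1$, some nonzero polynomial of degree at most $D$ cuts the plane into open cells of mass at most $C/D^2$ (Guth and Katz, 2015).

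**(K4)** Under any probability measure, a family of sets of VC dimension at most $j$ splits into at most $M(j,\eta)$ classes of $L^1$-diameter at most $\eta$ (Dudley, 1978).

**(K5)** Nonzero elements of $\mathcal P_{n,d}$ have weight at least $2^{-d}$, and $a_w=0$ for $0<w<2^{d+1}$. The degree-$q$ feature vectors of any $2^j$ distinct points have rank at least $m(j,q)$ over $\mathbb F_2$ (Wei, 1991; Keevash and Sudakov, 2005).

**(K6)** For $d\le n/2$ and $\ell\ge1$, at most $2^{Cn^4+C\ell(d/n)^{\ell-1}m}$ elements of $\mathcal P_{n,d}$ have weight at most $2^{-\ell}$ (Sberlo and Shpilka, 2020).

**(K7)** Let $\mathcal B$ be a subset of an $\mathbb F_2$-vector space in which $\theta|\mathcal B|^2$ ordered pairs have their sum in $\mathcal B$. Then some subspace $H$ satisfies $|H|\le|\mathcal B|/c$ and $|H\cap\mathcal B|\ge c|\mathcal B|$, where $c=c(\theta)>0$. This combines the Balog–Szemerédi–Gowers and Ruzsa theorems (Tao and Vu, 2006).

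**(K8)** Let $S_p$ contain each element of a finite set independently with probability $p\le1/2$. Let $\mathcal A$ be increasing, with $\mathbb P(S_p\in\mathcal A)\ge1/2$ and $p\frac d{dp}\mathbb P(S_p\in\mathcal A)\le K$. For every $\xi>0$ there is a set $Q$, of size bounded in terms of $K$ and $\xi$, with $\mathbb P(S_p\cup Q\in\mathcal A)\ge1-\xi$ (Hatami, 2012, Corollary 2.10).

## 4 Main result

**Theorem 1.** *Fix $\varepsilon>0$. As $n\to\infty$, uniformly in $1\le d\le(\frac12-\varepsilon)n$,*
$$T(n,d)=(2-o(1))\sum_{i<m}\binom{2^n-1}{i}.$$
*Moreover, whp the real multilinear polynomials of degree at most $d$ that vanish at $m-1$ distinct random points of the cube are the multiples of a single nonzero polynomial. The number of its other zeros on the cube is bounded in probability.*

### 4.1 Subsidiary results

We first recall the broken-circuit description of regions (Zaslavsky, 1975). Given vectors $v_1,\dots,v_N$, call $S\subset[N]$ *admissible* if $v_i\notin\operatorname{span}\{v_a:a\in S,\ a<i\}$ for every $i\in[N]$.

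**Claim.** *The number of sign patterns with no zero entry equals the number of admissible sets.*

The real part of the argument is the following criterion.

**Proposition.** *Let $m\to\infty$ and $m=o(N)$. Suppose the sets $X\subset\mathbb R^m$ satisfy two conditions.*

**(A)** *For each fixed $J$, whp every subspace $V\supset F_{m-J}$ of codimension $i\le J$ has $\mu(V)\le(2/3)^i$.*

**(B)** *For some $c>0$, whp no set of at most $cm$ of the vectors $x_1,\dots,x_m$ has another element of $X$ in its span.*

*Then $x_1,\dots,x_m$ is whp a basis, $Z_{m-1}$ is bounded in probability, and $\mathcal C(X)\sim2\binom{N-1}{m-1}$.*

It rests on three lemmas, in which all samples are i.i.d. with law $\nu$.

**Lemma 1.** *If $\nu$ is spread in dimension $j\ge5$, then $\mathbb E\,\tau(x,y)\le12/j$.*

**Lemma 2.** *Uniformly over spread measures in dimension $J$, we have $\mathbb E\,\nu(F_{J-1})\to0$ as $J\to\infty$.*

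**Lemma 3.** *For every finitely supported $\nu$ and every $K\ge1$,*
$$\mathbb P\big(x,y\text{ linearly independent},\ K\max(\nu_x,\nu_y)\le\nu_{xy}\le K^{-1/2}\big)\le CK^{-1/2}.$$

Three further lemmas verify (A) and (B) on the cube.

**Lemma 4.** *For each $\eta\in(0,1)$ there is $k_0$ with the following property. If $k_0\le k\le n$, $\eta k\le d$ and $m(n-k,d-\lfloor\eta k\rfloor)>w$, then $a_w\le2^{-(1-\eta)kw}$.*

**Lemma 5.** *For $2\le d\le(\frac12-\varepsilon)n$ and some $c=c(\varepsilon)>0$,*
$$N\sum_{1\le w\le cm}(em/w)^wa_w\to0 .$$

**Lemma 6.** *Fix $J$ and $\beta>0$, and let $1\le d\le(\frac12-\varepsilon)n$. Whp every nonzero $f\in\mathcal P_{n,d}$ that vanishes at $x_1,\dots,x_{m-J}$ has $b(f)<\beta$.*

### 4.2 Analysis and closed forms of main result

Since $m=o(N)$, the last term dominates the sum in Theorem 1. The capacity in bits is therefore
$$\log_2T(n,d)=1+\log_2\binom{2^n-1}{m-1}+o(1).$$
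When $m^2=o(2^n)$, and in particular for fixed $d$, this becomes
$$\log_2T(n,d)=n(m-1)-\log_2\big((m-1)!\big)+1+o(1).$$

### 4.3 Additional discussion of main result

We return to the comparison made by Gracyk (2026). Give the inputs $x_1,\dots,x_P$ independent uniform phases $y_a$. For $\Theta\in\mathbb C^m$ put $\Psi^a=\bar y_a\Theta^\dagger\phi(x_a)$. The two version spaces at zero margin are
$$V_c=\{\Theta:\operatorname{Re}\Psi^a>0\ \forall a\},\qquad V_r=\{\Theta\in V_c:\operatorname{Im}\Psi^a=0\ \forall a\}.$$
The next theorem says that they obey the laws of patterns in general position, including inside the critical window.

**Theorem 2.** *Let $1\le d\le(\frac12-\varepsilon)n$, $P\le N$ and $B\sim\operatorname{Bin}(P-1,\frac12)$. Then*
$$\mathbb P(V_c\ne\emptyset)=\mathbb P(B<2m)+o(1),\qquad\mathbb P(V_r\ne\emptyset)=\mathbb P(B<2m-P)+o(1).$$
*The capacities per complex weight are thus $4$ and $4/3$.*

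## 5 Conclusions and limitations

Together with Anthony (2026a), Theorem 1 shows that Cover's bound is asymptotically exact outside a window of $o(n)$ degrees just below $n/2$. We do not treat that window, and we obtain no useful rate of convergence. We bound the number of extra zeros but do not show that there are none. All results concern zero margin.

## Appendix A. Proof of Theorem 1

### A.1 Part I: the criterion

*Proof of the Claim.* Both numbers vanish if $v_1=0$, so suppose $v_1\ne0$. Every sign pattern of $v_2,\dots,v_N$ extends to $v_1$. It extends in two ways exactly when it is realized on $v_1^\perp$. Hence the count is the sum of the counts for $v_2,\dots,v_N$ and for their images modulo $v_1$. Admissible sets obey the same recursion, according to whether $1\notin S$ or $1\in S$. ∎

We record an exchange identity. Let $x_1,\dots,x_t$ be linearly independent. For $v\in F_t$, let $\sigma(v)\subset[t]$ be the support of its expansion in this basis. Let $\tau_{ab}$ be $\tau(x_a,x_b)$, computed in the quotient by the other $t-2$ vectors. Then
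$$\tau_{ab}=\frac{\nu\{v\in F_t:a,b\in\sigma(v)\}}{\nu\{v\in F_t:\sigma(v)\cap\{a,b\}\ne\emptyset\}}. \tag{A.1}$$

*Proof of the Proposition.* Given at most $m$ points of the ordering, any bounded number of further points are within $o(1)$ of i.i.d. samples from $\mu$ in total variation. This lets us apply Lemmas 1–3 in quotients.

**Step 1: a basis.** Let $t\le m$. By (B), whp every dependency among $x_1,\dots,x_t$ involves more than $cm$ vectors. By exchangeability,
$$\mathbb P(x_1,\dots,x_t\text{ dependent})\le c^{-1}\mathbb P(x_t\in F_{t-1})+o(1)\le c^{-1}\mathbb E\,\mu(F_{t-1})+o(1). \tag{A.2}$$
Take $t=m-J$ and use (A). Outside an event of probability $c^{-1}(2/3)^J+o(1)$, the quotient by $F_{m-J}$ has dimension $J$ and carries a spread measure. Apply Lemma 2 there and let $J\to\infty$. This gives
$$\mathbb E\,\mu(F_{m-1})\to0. \tag{A.3}$$
By (A.2), $x_1,\dots,x_m$ is whp a basis.

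**Step 2: no extra points in large codimension.** Fix $j\ge5$ and put $t=m-j+2$. By (A), Step 1 and Lemma 1, $\mathbb E\,\tau_{ab}\le12/j+o(1)$.

Suppose the sample is independent, the event in (B) holds, and $Z_t\ge1$. Every extra point $v$ has $|\sigma(v)|>ct$. So the numerator in (A.1), averaged over pairs $a\ne b$, is at least $c^2Z_t/(2N)$. Each denominator is at most $(Z_t+2)/N\le3Z_t/N$. The average of $\tau_{ab}$ is therefore at least $c^2/6$, and
$$\mathbb P(Z_{m-j+2}\ge1)\le\frac{72}{c^2j}+o(1). \tag{A.4}$$

**Step 3: the last steps.** Fix $K$ and let $m-j+2<t<m$. Let $Z^{(a)}$ and $Z^{(ab)}$ count the extra points after deleting $x_a$, or both $x_a$ and $x_b$, from $x_1,\dots,x_t$. Call $a$ a *jump* if the sample is independent, $\mu(F_t)\le K^{-1/2}$, and $Z_t\ge K(Z^{(a)}+1)$.

In the quotient by the vectors other than $x_a,x_b$,
$$N\nu_{x_b}=Z^{(a)}-Z^{(ab)}+1,\qquad N\nu_{x_ax_b}=Z_t-Z^{(ab)}+2 .$$
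If $a$ and $b$ are both jumps, the event of Lemma 3 occurs. Cauchy–Schwarz applied to the fraction of jumps gives
$$\mathbb P(t\text{ is a jump})^2\le1/t+CK^{-1/2}+o(1).$$
Together with (A.3) and (A.4), this yields
$$\mathbb P\big(Z_{m-1}>(K+1)^j\big)\le\frac{72}{c^2j}+CjK^{-1/4}+o(1).$$
Choosing first $j$ and then $K$ shows that $Z_{m-1}$ is bounded in probability. On an independent sample $Z_t$ is nondecreasing. By (A.4), $\sum_{t<m}Z_t$ is also bounded in probability.

**Step 4: counting.** Order $X$ uniformly at random, and choose a uniform $(m-1)$-subset $S$ independently. Listed in increasing order, $S$ is distributed as $x_1,\dots,x_{m-1}$. Given this list, any other element falls in each of the $m$ gaps with probability $1/m$.

An independent $S$ fails to be admissible only if, for some $t\ge0$, an extra point of $F_t$ falls in the gap after the first $t$ elements. Hence
$$\mathbb P(S\text{ not admissible})\le o(1)+\mathbb E\min\Big(1,\frac1m\sum_{t<m}Z_t\Big)=o(1).$$
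Whp $S$ also omits the last element of $X$. Adding that element gives a second admissible set. By the Claim, $\mathcal C(X)\ge(2-o(1))\binom N{m-1}$. This matches (K1), since $m=o(N)$. ∎

### A.2 Part II: the cube

We verify the hypotheses along an arbitrary sequence $1\le d(n)\le(\frac12-\varepsilon)n$.

**Condition (A).** Let $V\supset F_{m-J}$ have codimension $1\le i\le J$. The integer vectors $\phi(x)\in V$ have rank at most $m-i$ mod 2. So some $i$-dimensional subspace $H\subset\mathcal P_{n,d}$ vanishes at all these points. The mass of its common zero set is the average of $b(f)$ over $H$. Lemma 6 with $\beta=(2/3)^J/4$ gives, whp and for all such $V$,
$$\mu(V)\le2^{-i}+\beta\le(2/3)^i.$$

**Condition (B).** A real dependency among integer vectors yields one mod 2. So a violation of (B), with half the constant $c$ of Lemma 5, produces a zero-sum set of size $w\le cm$ with at least $w-1$ points in the sample. The expected number of such sets of size $w$ is at most
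$$\frac{a_wN^w}{w!}\,w\Big(\frac mN\Big)^{w-1}\le N(em/w)^wa_w .$$
For $d\ge2$, Lemma 5 finishes the verification.

For $d=1$ we follow Odlyzko (1988) and make the same count for minimal real dependencies, which have $w\ge3$. The coefficients are all nonzero and are determined up to scale by some $w-1$ coordinates. Each remaining random coordinate satisfies the relation with probability at most $3/8$, by the Erdős–Littlewood–Offord inequality. The expected total is at most
$$2^n\sum_{3\le w\le cm}(em/w)^w\binom m{w-1}(3/8)^{m-w},$$
which tends to zero for small $c$. The Proposition now gives Theorem 1. ∎

## Appendix B. Additional proofs

### B.1 The real lemmas

*Proof of Lemma 1.* Radial isotropic position was used in a similar way by Dvir, Saraf and Wigderson (2014). For $0<i<j$ we have $(2/3)^{j-i}<i/j$, so (K2) applies to $\nu$ conditioned on being nonzero. Then $\mathbb E\langle u_x,u_y\rangle^2=1/j$. Call a pair *close* if $|\langle u_x,u_y\rangle|\ge1/2$. Close pairs have total mass at most $4/j$.

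Summing over ordered triples of distinct collinear projective points,
$$\mathbb E\,\tau=\sum_{x,y,z}\nu_x\nu_y\nu_z/\nu_{xy}.$$
The summand is symmetric. Among three lines through the origin of a real plane, two make an angle of at most $60^\circ$. So the sum is at most three times its part with $x,y$ close. Summing over $z$ gives the bound $12/j$. ∎

*Proof of Lemma 2.* All estimates are uniform in the spread measure. Sequential exposure gives
$$\mathbb P(x_1,\dots,x_{J-i}\text{ dependent})\le\sum_{l>i}(2/3)^l=2(2/3)^i. \tag{B.1}$$

**(a)** *For fixed $j\ge5$ and $\delta>0$, we have $\limsup_J\mathbb P(\nu(F_{J-j+2})\ge\delta)\le C/j$.*

Put $t=J-j+2$ and $i=\lfloor t/20\rfloor$, and let $v$ be one more sample. Suppose $x_1,\dots,x_t$ are linearly independent, $v\in F_t$ and $|\sigma(v)|\le t/4$. By exchangeability, $v\in F_{t-i}$ with conditional probability at least $0.7^i$. Since $\mathbb P(v\in F_{t-i})\le(2/3)^i$, this situation has probability $o(1)$.

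Hence, apart from an event of probability $o(1)$, independence and $\nu(F_t)\ge\delta$ imply that half the mass of $F_t$ has $|\sigma|>t/4$. By (A.1), the average of $\tau_{ab}$ is then at least $1/40$. Lemma 1 and (B.1) prove (a).

**(b)** *In dimension $j$, for $r\in\{5,6\}$,*
$$\mathbb P(F_{j+r}\ne\mathbb R^j)\le\tfrac{10}9\,\mathbb P(x_{j+r}\in F_{j+r-1}\ne\mathbb R^j)+o_j(1).$$

Call an index *essential* if deleting it lowers the rank. Suppose the sample does not span and its last $i$ indices are essential. Then its first $j+r-i$ vectors have rank at most $j-i-1$. So at least six steps have $x_s\in F_{s-1}$ with $\operatorname{codim}F_{s-1}>i$. The codimensions at the first six such steps determine their times. Summing over these codimensions bounds the probability by $(2(2/3)^i)^6$.

Take $i=\lfloor j/100\rfloor$. If at least a tenth of the indices are essential, the last $i$ are essential with conditional probability at least $0.09^i$. Since $(2/3)^6<0.09$, non-spanning samples of this kind have probability $o_j(1)$. Exchangeability now gives (b).

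**(c)** Let $u_J=\sup_\nu\mathbb P(F_{J+5}\ne\mathbb R^J)$ and $u=\limsup u_J$. Since $\mathbb E\,\nu(F_{J-1})^6\le u_J$, it suffices to show that $u=0$.

Fix $j$, let $J$ be large, and condition on $x_1,\dots,x_{J-j}$. By (B.1) we may assume they are linearly independent, at a cost $o_j(1)$. The quotient $E$ has dimension $j$ and a spread measure $\nu'$. Let $y_1,\dots,y_{j+5}$ be the remaining samples in $E$, and put $H=\operatorname{span}(y_2,\dots,y_{j+5})$. By (b), the probability of not spanning is at most
$$\tfrac{10}9\mathbb P(y_1\in H\ne E)+o_j(1).$$

The sets $\{H:y\in H\}$, indexed by $y\in E$, have VC dimension at most $j$. Indeed, shattering $s$ subspaces produces $s$ vectors, each outside a different one of them and inside all the others. Such vectors are linearly independent.

By (K4), the support of $\nu'$ splits into at most $M=M(j)$ cells, such that $H$ separates any two points of a cell with probability at most $1/j$. Draw $y'$ from $\nu'$ conditioned on the cell of $y_1$, independently of $H$. Then
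$$\mathbb P(y_1\in H\ne E)\le\mathbb P(y_1,y'\in H\ne E)+1/j .$$

Set $\delta=1/(jM)$. Summing over cells gives
$$\mathbb P\big(y'\in\mathbb Ry_1,\ \nu'(\mathbb Ry_1)\le\delta\big)\le M\delta=1/j.$$
Also $\nu'(\mathbb Ry_1)=\nu(F_{J-j+1})$. By (a), for $J$ large enough, $y_1$ and $y'$ are linearly independent outside an event of total probability $o_j(1)$.

Given such a pair, the event $y_1,y'\in H\ne E$ means that $j+4$ samples fail to span a quotient of dimension $j-2$. By (b) with $r=6$, and the spread property, this has probability at most $\frac{10}9\cdot\frac23u_{j-2}+o_j(1)$. Letting $J\to\infty$ and then $j\to\infty$ gives $u\le\frac{200}{243}u$. Hence $u=0$. ∎

*Proof of Lemma 3.* This is a weighted form of the cell proof of the Szemerédi–Trotter theorem. Put $k=\sqrt K$; we may assume $k\ge100$. Project the projective points generically into an affine plane, preserving distinctness and non-collinearity.

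Consider a spanned line $L$ with $\nu(L)\le1/k$. Call a point of $L$ *light* if its mass is at most $\nu(L)/K$, and let $\lambda_L$ be the total light mass. We must show that $\sum_L\lambda_L^2\le C/k$.

Suppose $\lambda_L\le\nu(L)/k$. Ordered pairs of distinct points of $L$ have mass at least $\lambda_L\nu(L)/2\ge k\lambda_L^2/2$. Each pair lies on one line, so these lines contribute at most $2/k$.

On every other line, each light point has mass at most $\lambda_L/k$. Apply (K3) with $D=\lfloor k/8\rfloor$. At most $D$ lines lie in the zero set, and they contribute at most $D/k^2$.

Any remaining line meets the zero set in at most $D$ points. It therefore has light mass at least $7\lambda_L/8$ in at most $D+1\le k/4$ cells. Its pairs of distinct points sharing a cell have mass at least
$$\frac4k\Big(\frac{7\lambda_L}8\Big)^2-\frac{\lambda_L^2}k\ge\frac{2\lambda_L^2}k .$$
All pairs sharing a cell have total mass at most $C/D^2$. Summing over the lines completes the proof. ∎

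### B.2 Short dependencies

*Proof of Lemma 4.* Let $z_1,\dots,z_w$ be distinct points whose feature vectors sum to zero mod 2. We encode this tuple in $(n-k+\eta k)w$ bits.

**Step 1: encoding a cut.** Let $r$ be a matroid rank function on $[w]$, with closure $\operatorname{cl}$. Put $\lambda(Y)=r(Y)+r(Y^c)-r([w])$. Suppose a set $U$ satisfies
$$r(U\setminus A)=r(U)\quad\text{whenever }|A|\le k. \tag{B.2}$$
We show that there are sets $I,I'$ with $|I|+|I'|\le3\lambda(U)+w/k$ which, together with $r$, determine sets $Y,G$ such that
$$Y\subset U\subset Y\cup G,\qquad r(G)\le\lambda(U).$$
Describing a cut by a few terminals is a known device; see Oum and Sokołowski (2026). Condition (B.2) removes most of the remaining ambiguity.

Put $G=\operatorname{cl}(U)\cap\operatorname{cl}(U^c)$. By submodularity, $r(G)\le\lambda(U)$. Let $A_0$ be a basis of $U\cap G$, and put $Y=(U\setminus G)\cup A_0$. Then $Y$ and $Y^c$ have the same closures as $U$ and $U^c$. So $\lambda(Y)=\lambda(U)$, and $Y$ determines $G$.

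If $A\subset Y\setminus A_0$ and $1\le|A|\le k$, then $r(Y\setminus A)=r(U\setminus A)=r(Y)$, while $r(Y^c\cup A)>r(Y^c)$. Hence
$$\lambda(Y\setminus A)>\lambda(Y). \tag{B.3}$$

The minimum of $\lambda$ over sets containing $I$ and avoiding $I'$ is integer-valued, monotone and submodular in each of $I$ and $I'$. Choose $I\subset Y$ greedily against $Y^c$, and then $I'\subset Y^c$ greedily against $I$. This gives sets of size at most $\lambda(U)$ for which $Y$ is a minimizer. Add $A_0$ to $I$.

The minimizers are closed under union and intersection. For $P\subset Y\setminus I$, let $Y(P)$ be the smallest minimizer containing $P$. Take a minimal $P$ with $Y(P)=Y$. The sets $Y\setminus Y(P\setminus\{a\})$, for $a\in P$, are nonempty. They are disjoint, because the union of any two of the sets $Y(P\setminus\{a\})$ is a minimizer containing $P$. By (B.3), each has more than $k$ elements. So $|P|\le w/k$. After adding $P$ to $I$, the set $Y$ is the smallest minimizer, as required.

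**Step 2: choosing a degree.** Let $r_{j,q}$ be the rank function of the degree-$q$ feature vectors of the first $j$ coordinates of the $z_i$. For $n-k\le j<n$, let $U_j$ be the set of indices whose coordinate $j+1$ equals 1. Multiplying polynomials by this coordinate and by its complement shows that
$$\lambda_{j,q}(U_j)\le r_{j+1,q+1}([w])-r_{j,q}([w]).$$

Put $h=\lfloor\eta k\rfloor$. Sum over $j$ and over the $\lfloor h/2\rfloor$ consecutive degrees starting at $d-h$. The sum telescopes along at most $2k$ diagonals, so it is at most $2kw$. Hence one of these degrees $q$ satisfies
$$\sum_j\lambda_{j,q}(U_j)\le5w/\eta. \tag{B.4}$$
Fix it, and write $r_j=r_{j,q}$ and $\lambda_j=\lambda_{j,q}(U_j)$.

The set $U_j$ satisfies (B.2) for $r_j$. Otherwise, some polynomial of degree at most $q+1$ would be nonzero at between 1 and $k$ of the points. Multiply it repeatedly by a coordinate or its complement, keeping at most half of these points each time, until one remains. The resulting degree is at most $q+1+\log_2k\le d$, which contradicts the zero sum.

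**Step 3: sets of low rank.** Put $D_n=\emptyset$. For $j=n-1,\dots,n-k$, let $D_j$ maximize $\frac\eta2|D|-r_j(D)$ over $D\supset D_{j+1}$. Comparing with $D_{j+1}$ and with $D_j\cup G$ gives
$$r_j(D_j)-r_j(D_{j+1})\le\tfrac\eta2|D_j\setminus D_{j+1}|,\qquad|G\setminus D_j|\le2r_j(G)/\eta\quad\text{for all }G. \tag{B.5}$$
For each $j$, choose an $r_j$-basis of $D_j$ over $D_{j+1}$. Let $B$ be the union of these bases, so that $|B|\le\eta w/2$. Closures grow as $j$ decreases. By downward induction, $D_j$ lies in the $r_j$-closure of $B$.

**Step 4: the code.** Record $q$, the set $B$ and the chain $(D_j)$, using $O(w\log k)$ bits. Record the points indexed by $B$ in full.

For $i\in D_j\setminus(D_{j+1}\cup B)$, the first $j$ coordinates of $z_i$ lie in a known subset of $\mathbb F_2^j$ of degree-$q$ rank at most $w<m(n-k,q)$. By (K5), this subset has fewer than $2^{n-k}$ points. So $n-k$ bits specify these $j$ coordinates. For each remaining index, record the first $n-k$ coordinates.

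Now treat $j=n-k,\dots,n-1$ in order. The first $j$ coordinates of all points are known, and hence so is $r_j$. Record the sets $I,I'$ of Step 1 for $U_j$. These determine coordinate $j+1$ outside $G$. That coordinate is already known on $D_{j+1}$. Record it on $G\setminus D_{j+1}$, which by (B.5) has at most $2\lambda_j/\eta+|D_j\setminus D_{j+1}|$ elements.

By (B.4), these last bits number $O_\eta(w)$ in total. The sets $I,I'$ have total size $O_\eta(w)$. As a subset of a set of size $2kw$, they cost $O_\eta(w\log k)$ bits. The total length is
$$(n-k)w+k|B|+O_\eta(w\log k)\le(n-k+\eta k)w$$
for $k\ge k_0$. ∎

*Proof of Lemma 5.* Let $\gamma>0$ be a small absolute constant. We treat two ranges of degrees. In each we also prove a tail bound for the bias of a uniform $f\in\mathcal P_{n,d}$, for use in Lemma 6.

**The range $2\le d\le\gamma n$.** We claim that, for an absolute constant $C_1$,
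$$\mathbb P(|b(f)|\ge\beta)\le4\cdot2^{-(\beta/2)^{C_1d/n}m}\qquad(2^{-n/5}\le\beta\le1). \tag{B.6}$$
The argument is a version of the derivative method of Kaufman, Lovett and Porat (2012) and Sberlo and Shpilka (2020).

Put $s=\lceil2\log_2(1/\beta)\rceil+8\le n/2$. Partition the cube into blocks of size $2^s$ according to the first $n-s$ coordinates. A random affine bijection sends any two points to a uniform pair of distinct points. So by Chebyshev's inequality, a uniform polynomial of bias at least $\beta$ lacks a strict majority of zeros on a given block with probability at most $2^{-8}$. At least half of these polynomials therefore have such a majority on all but a $2^{-7}$ fraction of the blocks.

If two of the latter differ by $g\in\mathcal P_{n-s,d}$, then $g$ has weight at most $2^{-6}$. There are at most $2^{C(d/n)m(n-s,d)}$ such $g$, by (K5) for $d\le5$ and by (K6) for $d\ge6$. Counting cosets gives
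$$\mathbb P(b(f)\ge\beta)\le2\cdot2^{-(1-Cd/n)m(n-s,d)}.$$
We also have
$$m(j-1,d)\ge\max(\tfrac12,1-d/j)\,m(j,d), \tag{B.7}$$
so $m(n-s,d)\ge(1-2d/n)^sm$. Together with the symmetry $f\mapsto f+1$, this proves (B.6).

By character orthogonality, $\mathbb E\,b(f)^w$ is the probability that $w$ i.i.d. feature vectors sum to zero. In particular it is at least $a_w$. Put $\rho=n/(4C_1d)\ge4$ and take $\beta=\max(2^{-n/5},2(w/m)^\rho)$. Then
$$a_w\le2^{-nw/5}+2^w(w/m)^{\rho w}+4\cdot2^{-m^{3/4}w^{1/4}}.$$
Only $w\ge2^{d+1}\ge8$ contribute. For small $\gamma$ we have $m\le2^{n/20}$. For small $c$, multiplying by $(em/w)^w$ leaves at most
$$2^{-0.15nw}+(w/m)^{\rho w/2}+4\cdot2^{-m^{3/4}w^{1/4}/2}.$$
The first terms sum to $O(N^{-1.2})$. Each second term is at most $N^{-3}$, since $w\log(m/w)\ge2^{d+1}\log(n/4)$. So is each third term, since $m\ge n^2/2$. This proves the lemma in this range.

**The range $\gamma n\le d\le(\frac12-\varepsilon)n$.** For $j\ge(1-\varepsilon)n$, the factor in (B.7) is at least $(1+\varepsilon)/2$. With $\kappa_0=\varepsilon\log_2(1+\varepsilon)$, it follows that $m(n-k,d)\ge2^{-(1-\kappa_0)k}m$ for all $k\le n$. Also $m(j,q-1)\ge\frac q{n+1}m(j,q)$ for $j,q\le n$. So for a small enough constant $\eta\le\min(\gamma/2,\kappa_0/4)$,
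$$m(n-k,d-\lfloor\eta k\rfloor)\ge2^{-(1-\kappa_0/2)k}m\qquad(0\le k\le n).$$
Take the largest $k$ for which the right side exceeds $w$. Then $k<n$, since the left side equals 1 at $k=n$. For small $c$ and $\kappa=\kappa_0/8$, Lemma 4 gives
$$a_w\le(w/m)^{(1+\kappa)w}\qquad(w\le cm). \tag{B.8}$$
After decreasing $c$, the sum in Lemma 5 is at most $N\sum_{w\ge2^{d+1}}2^{-w}\to0$. ∎

In the second range, (B.8) gives a constant $\beta_0>0$ such that, for each fixed $\beta\le\beta_0$ and large $n$,
$$\mathbb P(b(f)\ge\beta)\le e^{-10\beta m}. \tag{B.9}$$
To see this, take the largest even $w$ with $(w/m)^{1+\kappa}\le\beta/4$. Pairing off repeated points gives
$$\mathbb E\,b(f)^w\le\sum_i\binom w{2i}(w/N)^ia_{w-2i}\le\big(\beta/4+\sqrt{m/N}\big)^w\le(\beta/e)^w.$$
For small $\beta_0$ we have $10\beta m\le w\le cm$, and Markov's inequality applies.

### B.3 Biased vanishing polynomials

*Proof of Lemma 6.* For $d=1$, every nonconstant polynomial is unbiased, so assume $d\ge2$. A fixed $f$ vanishes at $x_1,\dots,x_t$ with probability at most $((1+b(f))/2)^t$.

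**Small weights.** Choose $\ell_0\ge6$ so that $C\ell(d/n)^{\ell-1}\le2^{-\ell-3}$ for all $\ell\ge\ell_0$, with $C$ from (K6). This choice depends only on $\varepsilon$, and $\ell_0=6$ works when $d\le\gamma n$. For $d\ge6$ and large $n$ we have $2^{-d}m\ge(n/2d)^d\ge n^5$.

By (K5) and (K6), the expected number of nonzero polynomials of weight at most $\omega=2^{-\ell_0}$ that vanish at the first $\lceil m/2\rceil$ points is at most
$$\sum_{\ell_0\le\ell\le d}\exp(-2^{-\ell-4}m)=o(1). \tag{B.10}$$

**The range $d\le\gamma n$.** By (B.10), only biases below $31/32$ remain. By (B.6), the expected number of vanishing polynomials with bias in $[\theta,1.01\theta]$ is at most
$$2^{J+2}\,2^{-(\theta/2)^{C_1\gamma}m}(1+1.01\theta)^m .$$
For small $\gamma$, we have $(\theta/2)^{C_1\gamma}>\log_2(1+1.01\theta)$ on $(0,31/32]$. Finitely many such intervals cover $[\beta,31/32]$, which proves the lemma in this range.

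**The range $d\ge\gamma n$.** The use of affine symmetry with sharp thresholds follows Kudekar et al. (2017); we apply it to a different event. Let $c_2$ be the constant in (K7) for $\theta=\beta_0^2/2$. Put $c_3=c_2^2\beta_0^2$; we may assume $c_3\le\beta_0/2$. Fix $\beta_1=\min(\beta,c_3^2/4)$.

Let $S_p$ be the initial segment of the ordering with an independent $\operatorname{Bin}(N,p)$ length, where
$$(1-\beta_1/2)\,m/N\le p\le(1-\beta_1/4)\,m/N. \tag{B.11}$$
Whp its size lies between $(1-\beta_1)m$ and $(1-\beta_1/8)m$. Let $W$ be the space of polynomials vanishing on $S_p$.

For $\beta_1\le\theta\le\beta_0$, (B.9) bounds the expected number of polynomials with bias in $[\theta,2\theta]$ that vanish at $\lceil(1-\beta_1)m\rceil$ points by $e^{-\theta m}$. So whp
$$\text{no }f\in W\text{ has }b(f)\in[\beta_1,\beta_0]. \tag{B.12}$$
Suppose the lemma fails. Then, along a subsequence and with probability at least some $\delta>0$, a nonzero polynomial of bias greater than $\beta_0$ vanishes at $x_1,\dots,x_{m-J}$.

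For a subspace $H\subset\mathcal P_{n,d}$, group the points of the cube into *fibers* according to the values taken there by the elements of $H$. The zero fiber is the common zero set $\mathcal Z(H)$.

**Step 1: a large subspace with many zeros.** Let $\mathcal B=\{f\in W:b(f)>\beta_0\}$. A polynomial of weight above $\omega$ vanishes at a further $\beta_1m/9$ random points with probability at most $e^{-\omega\beta_1m/9}$. By (B.10) and our supposition, $|\mathcal B|\ge2^{c_1m}$ and (B.12) both hold with probability at least $\delta/2$, where $c_1=\omega\beta_1/10$. We work on this event.

For independent uniform $f,f'\in\mathcal B$,
$$\mathbb E\,b(f+f')=\mathbb E_x\big(\mathbb E_f(-1)^{f(x)}\big)^2\ge\beta_0^2.$$
So at least a fraction $\beta_0^2/2$ of the pairs have $b(f+f')\ge\beta_0^2/2$. By (B.12), their sums lie in $\mathcal B$.

By (K7), some subspace of $W$ of size at least $c_2|\mathcal B|$ has mean squared bias at least $c_3$. This mean equals the sum of the squared masses of its fibers. Hence one fiber has mass at least $c_3$. Pass to the polynomials vanishing on it, losing at most one dimension.

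As long as a nonzero fiber has mass above $m^{-1/2}$, pass to the polynomials vanishing on that fiber too. This happens at most $\sqrt m$ times. We obtain $H_*\subset W$ with
$$\dim H_*\ge c_1m/2,\qquad\mu(\mathcal Z(H_*))\ge c_3,$$
and with all nonzero fibers of mass at most $m^{-1/2}$. Off the event, put $H_*=\{0\}$. By applying a random affine bijection, we may assume that the law of $(S_p,H_*)$ is affine-invariant.

**Step 2: there are few maximal such subspaces.** Call $H$ *diffuse* if all its nonzero fibers have mass at most $\beta_1^2$. Call it *heavy* if also $\mu(\mathcal Z(H))\ge c_3$.

For uniform $f$ in a diffuse $H$, the bias has mean $\mu(\mathcal Z(H))$ and variance at most $\beta_1^2$. So under (B.12), every diffuse $H\subset W$ is either heavy or has $\mu(\mathcal Z(H))<2\beta_1$.

Sums of diffuse subspaces are diffuse. Hence the zero sets of two distinct maximal heavy subspaces of $W$ meet in mass less than $2\beta_1\le c_3^2/2$. Let $\Sigma$ be the sum of the masses of all these zero sets. Cauchy–Schwarz gives $\Sigma^2\le\Sigma+\Sigma^2/2$. So there are at most $2/c_3$ maximal heavy subspaces.

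Fix $s$ with $(2/c_3)(1-c_3)^s\le1/3$, and fix affinely independent points $y_1,\dots,y_s$. Let $\mathcal E(S)$ be the event that some heavy subspace $H$ vanishes on $S$ and has $y_i\notin\mathcal Z(H)$ for all $i$. This event is decreasing in $S$. By affine invariance we may randomize the $y_i$, which gives
$$\mathbb P(\mathcal E(S_p))\le\tfrac13+o(1).$$

Remove the $y_i$ from the ground set. This changes probabilities by $o(1)$, since $p\to0$. By the mean value theorem, some $p$ in (B.11) has $p\,|\frac d{dp}\mathbb P(\mathcal E(S_p))|\le4/\beta_1$. Apply (K8) to the complement of $\mathcal E$. For any fixed $\xi>0$, we obtain a set $Q$ of bounded size, avoiding the $y_i$, such that
$$\mathbb P(\mathcal E(S_p\cup Q))\le\xi+o(1). \tag{B.13}$$

**Step 3: no bounded set can do this.** Let $L$ be an affine subspace of large fixed dimension $\ell$ containing $Q$ and all the $y_i$. Call $y$ *free in $L$* if some $f\in H_*$ equals 1 at $y$ and 0 on the rest of $L$. By invariance, the probability $\alpha$ of this event is the same for every $\ell$-dimensional affine subspace and each of its points.

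A polynomial in $\mathcal P_{n,d}$ is determined by its values at the $m$ points with at most $d$ ones. Order these points by their number of ones. Exactly $\dim H_*$ of them occur as the first nonzero position of an element of $H_*$. Any such point with at least $\ell$ ones is free in every $\ell$-dimensional subcube of which it is the top. Therefore
$$\delta c_1m/4\le\mathbb E\dim H_*\le\alpha m+m(n,\ell).$$
For large $n$ this gives $\alpha\ge\alpha_0:=\delta c_1/5$, whatever the fixed value of $\ell$.

By Jensen's inequality, $s$ independent uniform points of $L$ are all free with probability at least $\alpha_0^s$. They are affinely dependent with probability at most $2^{s-\ell}$. So for large $\ell$, invariance shows that $y_1,\dots,y_s$ are all free with probability at least $\alpha_0^s/2$.

On that event, let $H\subset H_*$ consist of the polynomials vanishing on $Q$. Its nonzero fibers have mass at most $2^{|Q|}m^{-1/2}$, so $H$ is heavy for large $n$. No $y_i$ lies in $\mathcal Z(H)$. Hence $\mathbb P(\mathcal E(S_p\cup Q))\ge\alpha_0^s/2$. This contradicts (B.13) with $\xi=\alpha_0^s/4$. ∎

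## Appendix C. Complex and real-constrained version spaces

*Proof of Theorem 2.* Consider $P$ exchangeable random functionals on a real space of dimension $D\ge1$. Assume that the first $\min(D,P)$ are whp linearly independent. By the Claim, independent uniform signs are realizable with the probability that a uniform set $S\subset[P]$ is admissible.

Admissibility implies $|S\cap[P-1]|<D$. If this inequality holds and $S$ is not admissible, the first offending index has fewer than $D$ predecessors in $S$. Such an index is identified before its own membership is exposed. It joins $S$ with probability $1/2$, and the first $\min(D,|S|)$ elements of $S$ are then dependent. So this case has probability $o(1)$, and the signs are realizable with probability $\mathbb P(B<D)+o(1)$.

Replacing each $y_a$ by $\pm y_a$ supplies the independent signs without changing the constraints $\operatorname{Im}\Psi^a=0$. It remains to check linear independence. Determinants are analytic in the phases, so one good choice of phases suffices. By Appendix A, the feature vectors at any $m$ prescribed indices are whp a basis.

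For $V_c$, we have $D=2m$. Split $2m$ indices into two groups of $m$, and give them phases $1$ and $i$. The functionals then evaluate $\operatorname{Re}\Theta$ on one basis and $\operatorname{Im}\Theta$ on another.

For $V_r$, the case $P\le m$ follows by interpolation. For $m\le P\le2m$, put $D=2m-P$. We need independence of all the $\operatorname{Im}\Psi^a$ together with $D$ of the $\operatorname{Re}\Psi^a$. Split the other $2(P-m)$ indices into equal groups with phases $1$ and $i$. Then $\operatorname{Re}\Theta$ and $\operatorname{Im}\Theta$ are each evaluated on $D+P-m=m$ points, which whp form a basis. So the equality constraints leave a space of dimension $D$, and the first two paragraphs apply. For $P\ge2m$ this space is whp zero, and $V_r$ is empty. ∎
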